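# The Price of Immorality: Markov Blanket Consistency without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov blankets of a faithful Bayesian network are the neighbourhoods of a moral graph. An unfaithful network escapes this restriction, because cancellations between its parameters can give a very sparse network non-moral blankets. We prove that for almost every family of $n$ blankets of a large fixed size $d$, no choice of Gaussian parameters does so: every Gaussian network with these blankets has $\Omega(n^2)$ arcs. This follows from a quadratic lower bound on fill-in in Gaussian elimination that holds without the usual no-cancellation assumption. We also prove that for $d\ge3$ the moral graph of such a network has a node of degree $\Omega(n)$, and that for almost every triangle-free family with $d\ge6$, every positive binary network has a node with $\Omega(n)$ parents.

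## 1 Introduction

The Markov blanket of a variable is the least set of other variables that screens it off from the remainder (Pearl, 1988). Local to global structure learners estimate one blanket per variable and then search for a directed acyclic graph (DAG) that explains them all. Pearl & Wermuth (1993) asked when such an explanation exists. Under faithfulness, it exists exactly when the blankets are the neighbourhoods of a moral graph, which is NP-complete to decide (Verma & Pearl, 1993). Li, Korb & Allison (2019) characterised these consistent families by perfect elimination kits. They also proposed enforcing morality on learned blankets, and turning the result into a DAG.

This leaves a basic question. When small blankets fail to be moral, can they still come from a small Bayesian network? Non-morality only excludes a faithful one, and methods such as the sparsest permutation algorithm are designed to recover networks that are sparse but unfaithful (Raskutti & Uhler, 2018).

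The known lower bounds do not answer the question. A DAG that represents *all* distributions with a given blanket graph must contain a triangulation of it (Koller & Friedman, 2009, Section 4.5). Lipton, Rose & Tarjan (1979), in the closest earlier work, showed that almost all sparse graphs suffer quadratic fill-in under every elimination ordering. These bounds assume that nothing cancels, and cancellation is exactly what unfaithfulness permits. The difference is real. The square grid has fill-in $\Omega(n\log n)$ (Hoffman, Martin & Rose, 1973), yet up to its boundary it is the blanket graph of a network with at most two parents per node (Example 2.3).

In this paper, we prove lower bounds that hold for *every* choice of parameters. Fix $d$, and let the blankets be the neighbourhoods of a random $d$-regular graph on $n$ vertices. With probability tending to one, the following hold for all Bayesian networks with these blankets.

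1. If $d\ge3$ and the network is Gaussian, its moral graph has a node of degree $\Omega(n)$.
2. If $d\ge6$, the graph is conditioned to be triangle-free, and the network is positive and binary, some node has $\Omega(n)$ parents.
3. If $d$ exceeds an absolute constant and the network is Gaussian, it has $\Omega(n^2)$ arcs. This remains true when a small constant fraction of the blankets are changed arbitrarily.

Each bound has the largest possible order in $n$. The third is the main result. To our knowledge, no superlinear fill-in bound valid for all matrices with a given bounded-degree pattern was known.

Section 2 gives definitions and examples of what unfaithfulness can do. Section 3 proves the graph properties that limit cancellation. Section 4 proves the three bounds, in order of increasing degree.

## 2 Preliminary

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, minimum degree $\delta(G)$ and maximum degree $\Delta(G)$. For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ that have a neighbour in $A$. We write $e(A)$ for the number of edges inside $A$, and $e(A,A')$ for the number between disjoint sets. The support $\operatorname{supp}z$ of a vector is the set of its nonzero coordinates.

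In a DAG $D$ on $V$, the parents and children of $v$ are $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$. The *moral graph* of $D$ joins two vertices when they lie in a common set $\{v\}\cup\mathrm{pa}(v)$. An *elimination ordering* of $D$ is an ordering $v_1,\dots,v_n$ in which every node comes before its parents.

A distribution $\mathcal P$ of $(X_v)_{v\in V}$ is *Gaussian* if it is a nondegenerate multivariate normal. It is *binary* if it is strictly positive on $\{-1,1\}^V$. The pair $\langle D,\mathcal P\rangle$ is a *Bayesian network* if each variable is independent of its non-descendants given its parents. Faithfulness is not assumed.

**Definition 2.1.** Let $\mathcal P$ have a positive density. The **Markov blanket** $B(u)$ is the smallest subset of $V\setminus\{u\}$ given which $X_u$ is independent of all remaining variables jointly. Blankets are unique and symmetric, so they are the neighbourhoods of a graph, the **blanket graph** of $\mathcal P$.

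The blanket graph of a Gaussian is the off-diagonal nonzero pattern of its inverse covariance matrix. For a binary distribution, $u\in B(v)$ exactly when some monomial of the multilinear polynomial $\log\mathcal P$ contains both $x_u$ and $x_v$. So if its blanket graph is triangle-free, then

$$\mathcal P(x)\propto\exp\Big(\sum_{u\in V}\theta_ux_u+\sum_{uv\in E}J_{uv}x_ux_v\Big),\qquad J_{uv}\neq0 .\tag{1}$$

**Example 2.1.** Suppose $G$ is the moral graph of $D$. Almost all Gaussian or binary parameters for $D$ are faithful (Meek, 1995), and hence have blanket graph $G$. The network has at most $|E|$ arcs.

**Example 2.2.** With enough states per variable, morality is irrelevant. Let $D$ be an acyclic orientation of any graph $G$. Let each source be a fair sign, and let every other $X_v$ be a vector of signs $(Y_{vu})_{u\in\mathrm{pa}(v)}$. Given the parents, the $Y_{vu}$ are independent, and $Y_{vu}$ equals the first sign $f(X_u)$ of $X_u$ with probability $2/3$. The joint distribution is proportional to $\prod_{u\to v}(1+Y_{vu}f(X_u)/3)$, so its blanket graph is $G$. The network has $|E|$ arcs and at most $2^{\max(1,\Delta(G))}$ states per variable.

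**Example 2.3.** Cancellation can also rescue Gaussian and binary variables. The following is an instance of the disorder solutions of statistical mechanics (Jaekel & Maillard, 1985).

Let $G$ be the square grid on $V=\{1,\dots,m\}^2$, $m\ge3$, without the top edges $(i,m)(i+1,m)$ for which $i+m$ is even. A triangle-free moral graph is a forest, so $G$ is not moral.

For $0\le i\le m$ and $0\le j<m$, colour the unit square with lower left corner $(i,j)$ black if $i+j$ is even. Each edge of $G$ lies on exactly one black square, and each vertex is an upper corner of exactly one. For a black square with lower corners $a,b$, and with $a',b'$ above them, draw $(X_{a'},X_{b'})$ given $(X_a,X_b)$ with density proportional to

$$\exp\big(x_ax_{a'}+x_{a'}x_{b'}+x_{b'}x_b-x_{a'}^2-x_{b'}^2\big),$$

dropping terms that involve points outside $V$. This is a network in which $a'$ has parents $a,b$, and $b'$ has parents $a',b$.

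Up to a constant, the logarithm of the normalising factor of a full square is $(x_a^2+x_ax_b+x_b^2)/3$ for real variables, and $\log(1+x_ax_b\tanh^31)$ for signs. In both cases it supplies the fourth edge $ab$, and no diagonal appears. Hence the blanket graph is $G$.

This example shows that counting parameters cannot prove our bounds: $O(n)$ parameters can cancel a superlinear number of fill-in entries. We use the following concepts instead.

**Definition 2.2.** A vertex of $N(A)$ is a **unique neighbour** of $A$ if it has exactly one neighbour in $A$. The set of these is $N_1(A)$, and $N_2(A)=N(A)\setminus N_1(A)$. For $Y\subseteq V$, a set $F$ is a **$Y$-fort** if $N_1(F)\cap Y=\emptyset$.

The name comes from zero forcing (Fast & Hicks, 2018). As in expander codes (Sipser & Spielman, 1996), unique neighbours matter because a single term cannot cancel. Say that row $w$ of a $V\times V$ matrix $K$ *fits* $G$ if its nonzero off-diagonal entries are exactly at the neighbours of $w$. Then

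$$\text{row }w\text{ fits }G\ \text{ and }\ w\in N_1(\operatorname{supp}z)\quad\Longrightarrow\quad(Kz)_w\ne0.\tag{2}$$

**Definition 2.3.** A graph is **$k$-sparse** if $e(A)\le\frac76|A|$ whenever $|A|\le k$.

## 3 Sparsity, unique neighbours and forts

We first prove two deterministic lemmas, and then turn to random regular graphs.

**Lemma 3.1.** *If $G$ is $k$-sparse and $|A|\le k/3$, then $|N_2(A)|\le\frac75|A|$ and $|N_1(A)|\ge(\delta(G)-\frac{14}5)|A|$.*

*Proof.* Assume $A\neq\emptyset$ and let $M=N_2(A)$. If $|M|\ge2|A|$, then $A$ and $2|A|$ vertices of $M$ span at least $4|A|$ edges on $3|A|\le k$ vertices, which is impossible. Hence $|A\cup M|\le k$, and

$$2|M|\le e(A)+e(A,M)\le\tfrac76(|A|+|M|).$$

This gives $|M|\le\frac75|A|$. Summing the degrees in $A$, and using $e(A,M)\ge2|M|$, gives

$$|N_1(A)|\ge\delta(G)|A|-2\big(e(A)+e(A,M)\big)+2|M|\ge\big(\delta(G)-\tfrac73\big)|A|-\tfrac13|M|.$$

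The second claim follows. ∎

The next lemma states that the small forts are confined to a small part of the graph.

**Lemma 3.2.** *Let $G$ be $k$-sparse and let $h\ge k/3$ be a positive integer. Suppose any two disjoint sets of $h$ vertices are joined by an edge. If $|Y|\ge7h$, then the union of all $Y$-forts of size at most $k/3$ has fewer than $h$ vertices.*

*Proof.* Otherwise there are such forts $F_1,\dots,F_j$ whose union $T$ satisfies $h\le|T|\le2h$. Let $F_i'=F_i\setminus(F_1\cup\dots\cup F_{i-1})$.

Given $w\in Y\cap N(T)$, take the least $i$ for which $w$ has a neighbour in $F_i$. Since $F_i$ is a $Y$-fort, $w$ has at least two neighbours in it. By the choice of $i$, they lie in $F_i'$. Hence $w\in N_2(F_i')$, and Lemma 3.1 gives

$$|Y\cap N(T)|\le\sum_i|N_2(F_i')|\le2|T|.$$

So at least $7h-3|T|\ge h$ vertices of $Y$ lie outside $T\cup N(T)$. No edge joins them to $T$, a contradiction. ∎

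From now on $d\ge3$ is fixed and $n\to\infty$ with $dn$ even. *Almost every* means all but a fraction $o(1)$. We write $d_0$ for a sufficiently large absolute constant, and set

$$\gamma=(6d)^{-11},\qquad h=\Big\lceil\frac{6n\ln d}{d}\Big\rceil,\qquad s=10h,\qquad \ell=\frac n{100d},\qquad Q=\lceil200\ln d\rceil .$$

We use the pairing model. Each vertex has $d$ points, and the $dn$ points are matched uniformly at random. Conditioned on being simple, the resulting graph is a uniform $d$-regular graph. The probability that it is simple, and the probability that it is simple and triangle-free, tend to positive constants (Bollobás, 1980). So an event of probability $1-o(1)$ in this model holds for almost every $d$-regular graph, and for almost every triangle-free one. The next lemma collects three standard estimates.

**Lemma 3.3.** *Almost every $d$-regular graph has property (a), and also (b) and (c) if $d\ge d_0$.*

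*(a) It is $3\gamma n$-sparse.*

*(b) Any two disjoint sets of $h$ vertices are joined by an edge.*

*(c) Every set $A$ with $\gamma n\le|A|\le\ell$ has at least $\gamma n$ unique neighbours.*

*Proof.* For a set $A$ of size $a\le n/4$, reveal the partners of its unmatched points one at a time. This takes between $da/2$ and $da$ steps, and each step has at least $dn/2$ choices.

(a) Each step lands in $A$ with conditional probability at most $2a/n$. For $a\le3\gamma n$ and $j=\lceil7a/6\rceil$,

$$\Pr[e(A)\ge j]\le\binom{da}{j}(2a/n)^j\le(6da/n)^{7a/6}.$$

There are at most $(en/a)^a$ sets of size $a$, so the failure probability is at most

$$\sum_{1\le a\le3\gamma n}\big(e(6d)^{7/6}(a/n)^{1/6}\big)^a .$$

Each base is at most $e\,3^{1/6}(6d)^{-2/3}<1/2$, and each fixed term tends to zero. So the sum tends to zero.

(b) Fix disjoint sets $A,A'$ of size $h$. Until $A'$ is hit, each step hits it with probability at least $h/n$. So the sets are not joined with probability at most $\exp(-dh^2/2n)\le d^{-3h}$. There are at most $(en/h)^{2h}\le d^{2h}$ pairs.

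(c) Call a step bad if it lands in $A$ or on a vertex already hit. This has conditional probability at most $2(d+1)a/n\le1/40$. So at least $da/4$ steps are bad with probability at most $(4e/40)^{da/4}\le e^{-da/4}$.

A bad step spoils at most two points of $A$: its own, and either its partner or the point that first hit the same vertex. Unspoiled points lead to distinct unique neighbours. So with fewer than $da/4$ bad steps, $|N_1(A)|\ge da/2\ge\gamma n$. There are at most $(e/\gamma)^a\le e^{da/8}$ sets of size $a$, and summing over $a\ge\gamma n$ finishes the proof. ∎

Property (c) cannot be extended to sets of size $s$, so a single vector with a large support might cancel almost everywhere. We show that a whole subspace of such vectors cannot.

Fix a field $\mathbb F$ and a set $S$ of size $s$. Call a matrix $Z\in\mathbb F^{S\times Q}$ *wide* if $|\operatorname{supp}Z\xi|>\ell$ for all $\xi\ne0$. Call a set $T\subseteq S$ *$Z$-good* if $|T|\le Q$ and some row $Z_u$, $u\in T$, is outside the span of the other rows indexed by $T$. In that case there is a $\xi$ with $T\cap\operatorname{supp}Z\xi=\{u\}$.

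The difficulty is that $Z$ may be chosen after the graph is seen. We handle this with the double sample argument of Vapnik & Chervonenkis (1971), and the following bound of Rónyai, Babai & Ganapathy (2001).

> For $M$ polynomials of degree at most $Q$ in $m$ variables over a field, the set of polynomials that vanish at a point takes at most $\binom{MQ+m}{m}$ values as the point varies.

Golovnev, Regev & Weinstein (2018) studied a related problem, the least rank of a matrix constrained by a random graph.

**Lemma 3.4.** *Let $d\ge d_0$, let $n$ be large, and put $p=d/(n-2s)$. Let $T_1,\dots,T_{n-s}$ be independent subsets of $S$, each containing every element independently with probability $p$. The probability that there is a wide $Z$ for which fewer than $\gamma n$ of the $T_i$ are $Z$-good is at most $\exp(-c_0n/\ln^2d)$, where $c_0>0$ is absolute.*

*Proof.* *One matrix.* Fix a wide $Z$ and a random set $T$ as above. Since $ps\le100\ln d$, Markov's inequality gives $\Pr[|T|<Q]\ge1/2$. If $|T|<Q$, some $\xi\neq0$ annihilates all rows in $T$. As $Z$ is wide, more than $\ell$ rows then lie outside their span $\langle Z_T\rangle$.

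Let $\nu$ be the number of $u\in T$ with $Z_u\notin\langle Z_{T\setminus u}\rangle$ if $|T|\le Q$, and let $\nu=0$ otherwise. The event $u\in T$ is independent of $T\setminus u$, so

$$\begin{aligned}\mathbb E\nu&=p\sum_{u\in S}\Pr\big[|T\setminus u|<Q,\ Z_u\notin\langle Z_{T\setminus u}\rangle\big]\\&\ge p\sum_{u\in S}\Pr\big[|T|<Q,\ Z_u\notin\langle Z_T\rangle\big]\ \ge\ \frac{p\ell}2\ \ge\ \frac1{200}.\end{aligned}$$

Since $\nu\le Q$, the set $T$ is $Z$-good with probability at least $\eta=1/(200Q)$.

*A second sample.* Put $n'=n-s$ and draw independent copies $T_1',\dots,T_{n'}'$. Suppose the event in the lemma occurs, and fix a $Z$ that shows it. By Chebyshev's inequality, with probability at least $1/2$ at least $\eta n'/2$ of the copies are $Z$-good. Also $\gamma n\le\eta n'/4$. So the probability in the lemma is at most twice that of the following event $\mathcal E$: for some wide $Z$, the second sample has at least $\eta n'/4$ more $Z$-good sets than the first.

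*Counting patterns.* Condition on the $2n'$ sets. Whether a set of size at most $Q$ is $Z$-good is determined by which minors of the corresponding submatrix vanish. There are at most $4^Q$ minors per set. Each has degree at most $Q$ in the $sQ$ entries of $Z$. So, as $Z$ varies, the list of good sets takes at most

$$\binom{2n4^QQ+sQ}{sQ}\le\Big(e\big(2\cdot4^Qn/s+1\big)\Big)^{sQ}=\exp\big(O(sQ^2)\big)=\exp\Big(O\Big(\frac{n\ln^3d}d\Big)\Big)$$

values, with absolute implied constants.

Now exchange each $T_i$ with $T_i'$ independently with probability $1/2$. This does not change the joint law of the samples. For a fixed list of good sets, the difference between the two counts is a sum of $n'$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, it reaches $\eta n'/4$ with probability at most $\exp(-\eta^2n'/32)$. Hence

$$\Pr[\mathcal E]\le\exp\big(O(n\ln^3d/d)-\Omega(n/\ln^2d)\big),$$

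and the second term dominates when $d\ge d_0$. ∎

**Theorem 3.1.** *Let $d\ge d_0$ and let $\mathbb F$ be a field. Almost every $d$-regular graph has the following property. Let $W\subseteq\mathbb F^V$ be a $Q$-dimensional subspace whose vectors are all supported in one set $S$ of size $s$. If $|\operatorname{supp}z|>\gamma n$ for every nonzero $z\in W$, then*

$$\Big|\bigcup_{z\in W}N_1(\operatorname{supp}z)\Big|\ge\gamma n .$$

*Proof.* If some nonzero $z\in W$ has support of size at most $\ell$, apply Lemma 3.3(c). Otherwise a basis of $W$ forms a wide matrix $Z$. Every $w\notin S$ for which $N(w)\cap S$ is $Z$-good then belongs to the union.

Say that $S$ *fails* if some wide $Z$ has fewer than $\gamma n$ such vertices $w$. It is enough to show that, in almost every graph, no $S$ fails. Failure depends only on the set $H$ of edges that meet $S$. We compare the law of $H$ in the pairing model with its law in the graph $G(n,p)$ with independent edges, where $p=d/(n-2s)$.

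Let $H$ be a simple edge set, all of whose edges meet $S$, in which each vertex of $S$ has degree $d$. It has $2|H|-ds$ edge ends outside $S$. So it can be realised by pairs of points in at most $(d!)^sd^{2|H|-ds}$ ways. Each occurs with probability at most $(dn-2ds)^{-|H|}$. Its probability in the pairing model is therefore at most $(d!/d^d)^sp^{|H|}$. In $G(n,p)$ its probability is at least $p^{|H|}(1-p)^{sn}$.

For large $d$ we have $d!/d^d\le de^{-d}$ and $s\le n/4$. Also

$$(1-p)^{-sn}\le\exp\big(ds+4ds^2/n+O(d^2)\big).$$

The factors $e^{-ds}$ and $e^{ds}$ cancel. So the ratio of the two probabilities is at most

$$\exp\big(s\ln d+4ds^2/n+O(d^2)\big)=\exp\big(O(n\ln^2d/d)\big).$$

The number of sets $S$ is at most $(en/s)^s=\exp(O(n\ln^2d/d))$. By Lemma 3.4, the probability that the pairing is simple and some $S$ fails is at most

$$\exp\big(O(n\ln^2d/d)-c_0n/\ln^2d\big)=o(1).\qquad∎$$

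## 4 Network complexity

In this section we bound the size of every network with given blankets. We begin with the usual link between Gaussian networks and triangular factorisations (see, e.g., Raskutti & Uhler, 2018).

**Lemma 4.1.** *Let $\langle D,\mathcal P\rangle$ be a Gaussian network with inverse covariance matrix $K$. In an elimination ordering, $K=LR$, where $L$ is lower triangular, $R$ is upper triangular with unit diagonal, and column $v$ of $L$ is supported in $\{v\}\cup\mathrm{pa}(v)$. Moreover, there are scalars $\lambda_{cv}$ such that the columns $z_v$ of $R^{-1}$ satisfy*

$$Kz_v=Le_v,\qquad z_v=e_v+\sum_{c\in\mathrm{ch}(v)}\lambda_{cv}z_c .$$

*Proof.* After centring, $X_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{vu}X_u+\varepsilon_v$ with independent errors. Let $\Omega$ be their diagonal covariance matrix and let $\Lambda=(\lambda_{vu})$. Then $K=(I-\Lambda)^{\mathsf T}\Omega^{-1}(I-\Lambda)$. Take $R=I-\Lambda$ and $L=R^{\mathsf T}\Omega^{-1}$. The identities are the columns of $KR^{-1}=L$ and $R^{-1}=I+R^{-1}\Lambda$. ∎

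The vector $z_v$ lists the total effects of $v$. The first theorem states that, from degree three on, the blankets read off the DAG must be far larger than the true ones.

**Theorem 4.1.** *Let $G$ be $k$-sparse with $k\ge6$ and $\delta(G)\ge3$. If $\langle D,\mathcal P\rangle$ is a Gaussian network with blanket graph $G$, then the moral graph of $D$ has a node of degree at least $\lfloor k/6\rfloor/5-1$.*

*Proof.* Put $\kappa=\lfloor k/6\rfloor$. If $u$ is a source, then $Kz_u$ is supported on $u$, and $u\in\operatorname{supp}z_u$. By (2), $\operatorname{supp}z_u$ has no unique neighbour. By Lemma 3.1, its size exceeds $k/3$.

So there is a first node $v$ in the elimination ordering with $|\operatorname{supp}z_v|>\kappa$. Each child $c$ of $v$ has $|\operatorname{supp}z_c|\le\kappa$. Add the terms of $z_v-e_v=\sum_c\lambda_{cv}z_c$ one at a time, and let $z$ be the first partial sum whose support has size at least $\kappa$. This size is less than $2\kappa\le k/3$.

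By Lemma 3.1 and (2), $Kz$ has at least $\kappa/5$ nonzero entries. By Lemma 4.1, each is at a child of $v$ or at a parent of a child. Apart from $v$ itself, these are neighbours of $v$ in the moral graph. ∎

Next, we consider binary variables. Here a cancellation must survive every setting of the conditioning variables. From degree six on, no cancellation inside a small connected set can do so.

**Lemma 4.2.** *Let $G$ be triangle-free and $k$-sparse with $\delta(G)\ge6$, and let $\mathcal P$ be binary with blanket graph $G$. Let $C$ be a connected set with $|C|\le k/3$. For all $v\in C$ and $w\in N(C)$, the function $\mathcal P(X_v=1\mid X_{V\setminus C}=x)$ depends on $x_w$.*

*Proof.* Suppose it does not. Let $\Pi$ be the vertex set of a shortest path from $v$ to $w$ in $G[C\cup\{w\}]$. The path is induced. Every vertex of $C$ has at most two neighbours on it, because the path is shortest and $G$ is triangle-free.

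Let $A\subseteq C$. Given values $x$ outside $A\cup\Pi$, and real numbers $\phi=(\phi_u)_{u\in\Pi\setminus A}$, give each $y\in\{-1,1\}^{A\cup\Pi}$ the weight

$$\mathcal P(x,y)\exp\Big(\sum_{u\in\Pi\setminus A}\phi_uy_u\Big).$$

Let $M(A,x,\phi)$ be the $2\times2$ table of total weights for the values of $(y_v,y_w)$. Call $A$ *null* if this table is singular for all $x$ and $\phi$.

The set $C$ is null by assumption, since $\phi_w$ only rescales the columns of the table. We show that a vertex can be removed from any nonempty null set $A$ so that it stays null.

By Lemma 3.1, $|N_1(A)|>3|A|$. So some $u\in A$ is adjacent to at least four unique neighbours of $A$. Two of them, $a$ and $b$, are not on $\Pi$, so their values are part of $x$.

Fix $x$ and $\phi$, and write $M(A,x,\phi)=M_-+M_+$ according to the sign of $y_u$. The polynomial

$$g(\tau)=\det(M_-+\tau M_+)$$

has degree at most two, and $g(1)=0$.

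By (1), flipping $x_a$ changes the log-weight by a constant and by linear terms at the neighbours of $a$ in $A\cup\Pi$. Other than $u$, these neighbours lie in $\Pi\setminus A$, where the change can be undone by adjusting $\phi$. The net effect, up to a common factor, is to multiply $M_+$ by $\alpha=\exp(-4J_{ua}x_a)$. Flipping $x_b$ likewise gives a factor $\beta=\exp(-4J_{ub}x_b)$.

Since $A$ is null, $g$ vanishes at $1,\alpha,\beta$ and $\alpha\beta$. As $\alpha$ and $\beta$ are positive and different from $1$, at least three of these numbers are distinct. Hence $g$ is identically zero.

*Case 1:* $u\in\Pi$. Taking $\tau=e^{2\phi_u}$ for arbitrary $\phi_u$ shows that $A\setminus\{u\}$ is null.

*Case 2:* $u\notin\Pi$. The constant and quadratic coefficients of $g$ are $\det M_-$ and $\det M_+$. These are the determinants with the value of $u$ fixed, so again $A\setminus\{u\}$ is null.

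It follows that $\emptyset$ is null. But the path is induced, so $M(\emptyset,x,\phi)$ is a product of positive diagonal matrices and one matrix

$$\begin{pmatrix}e^{J}&e^{-J}\\e^{-J}&e^{J}\end{pmatrix},\qquad J\ne0,$$

for each edge of the path. This product is nonsingular, a contradiction. ∎

**Theorem 4.2.** *Let $G$ be triangle-free and $k$-sparse with $\delta(G)\ge6$. Every binary network with blanket graph $G$ has a node with at least $3\lfloor k/(3\Delta(G))\rfloor$ parents.*

*Proof.* Put $\kappa=\lfloor k/(3\Delta(G))\rfloor$ and assume $\kappa\ge1$. Take an elimination ordering and let $S_t=\{v_1,\dots,v_t\}$. By sparsity, every component of $G$ has more than $k$ vertices. So there is a first $t$ for which $G[S_t]$ has a component $C$ with $|C|\ge\kappa$. It contains $v_t$, and

$$|C|\le1+\Delta(G)(\kappa-1)\le k/3 .$$

Since $N(C)\subseteq V\setminus S_t$, the factorisation (1) gives

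$$\mathcal P(X_{v_t}\mid X_{V\setminus S_t})=\mathcal P(X_{v_t}\mid X_{N(C)})=\mathcal P(X_{v_t}\mid X_{V\setminus C}).$$

The left side depends only on the parents of $v_t$. By Lemma 4.2, the right side depends on every variable in $N(C)$. Hence $N(C)\subseteq\mathrm{pa}(v_t)$, and $|N(C)|\ge3\kappa$ by Lemma 3.1. ∎

**Corollary 4.1.** *For $d\ge3$ and almost every $d$-regular graph $G$, every Gaussian network with blanket graph $G$ has a moral graph of maximum degree $\Omega(n)$. For $d\ge6$ and almost every triangle-free $d$-regular graph $G$, every binary network with blanket graph $G$ has a node with $\Omega(n)$ parents, and so a conditional probability table with $2^{\Omega(n)}$ rows.*

*Proof.* Apply Theorems 4.1 and 4.2 with $k=3\gamma n$, using Lemma 3.3(a). ∎

Theorem 4.1 finds one node with many moral neighbours, which is compatible with $O(n)$ arcs. For the quadratic bound we need linearly many dense columns of $L$. We prove this for arbitrary matrices, with independent row and column pivoting.

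**Theorem 4.3.** *Let $d\ge d_0$ and let $\mathbb F$ be a field. Almost every $d$-regular graph $G$ has the following property. Let $K\in\mathbb F^{V\times V}$ be any nonsingular matrix in which all but at most $\gamma n/2$ rows fit $G$. If some reordering of the rows and columns of $K$ equals $LR$, with $L$ lower and $R$ upper triangular, then $L$ has at least $\gamma n^2/(70d)$ nonzero entries.*

*Proof.* Let $G$ satisfy Lemma 3.3 and Theorem 3.1. Let the rows be ordered $r_1,\dots,r_n$ and the columns $c_1,\dots,c_n$. Let $z_t\in\mathbb F^V$ be column $t$ of $R^{-1}$, with its $i$th entry placed at $c_i$. Then

$$c_t\in\operatorname{supp}z_t\subseteq\{c_1,\dots,c_t\},\qquad(Kz_t)_{r_i}=L_{it}.\tag{3}$$

Let $Y$ consist of those of the rows $r_1,\dots,r_{8h}$ that fit $G$. Since $\gamma n\le h$, we have $|Y|\ge7h$. Let $F$ be the union of all $Y$-forts of size at most $\gamma n$. By Lemma 3.2 with $k=3\gamma n$, we have $|F|<h$. Hence the set

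$$I=\{t:\ 8h<t\le10h,\ c_t\notin F\}$$

has more than $h$ elements.

Take any $I'\subseteq I$ of size $Q$, and let $W$ be the span of the $z_t$ with $t\in I'$. By (3), $W$ has dimension $Q$ and is supported in $\{c_1,\dots,c_s\}$.

Let $z\in W$ be nonzero. As $L$ is lower triangular and all indices in $I'$ exceed $8h$, the vector $Kz$ vanishes on $Y$. By (2), $\operatorname{supp}z$ is a $Y$-fort. If $t$ is the largest index used in $z$, then $c_t\in\operatorname{supp}z\setminus F$ by (3). So this fort is not contained in $F$, and therefore $|\operatorname{supp}z|>\gamma n$.

Theorem 3.1 now gives at least $\gamma n$ vertices $w$, each a unique neighbour of the support of some $z\in W$. At least $\gamma n/2$ of their rows fit $G$. For each such $w$, (2) gives $(Kz)_w\neq0$, and so $(Kz_t)_w\ne0$ for some $t\in I'$. By (3), the columns of $L$ indexed by $I'$ contain at least $\gamma n/2$ nonzero entries.

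The set $I$ contains $\lfloor h/Q\rfloor$ disjoint sets $I'$, and $\lfloor h/Q\rfloor\ge n/(35d)$ for large $n$. Adding their contributions proves the theorem. ∎

**Theorem 4.4.** *Let $d\ge d_0$. Almost every $d$-regular graph $G$ has the following property. If $\langle D,\mathcal P\rangle$ is any Gaussian network in which $B(v)=N_G(v)$ for all but at most $\gamma n/2$ variables $v$, then $D$ has at least $(6d)^{-13}n^2$ arcs.*

*Proof.* Row $v$ of the inverse covariance matrix fits $G$ whenever $B(v)=N_G(v)$. The factor $L$ of Lemma 4.1 has $n$ diagonal entries, and at most one further nonzero entry for each arc. By Theorem 4.3 with $\mathbb F=\mathbb R$, there are at least $\gamma n^2/(70d)-n$ arcs. This exceeds $(6d)^{-13}n^2$ for large $n$. ∎

## 5 Conclusion

We have measured what it costs to explain non-moral blankets when faithfulness is given up. A moral family of bounded size always has a network with $O(n)$ arcs, and so do some highly structured non-moral families. A typical family of a large fixed size has no Gaussian network with $o(n^2)$ arcs, whatever the parameters. A learner that wants a sparse Gaussian network from such a family must change a constant fraction of the blankets. The same proof shows that numerical cancellation cannot prevent quadratic fill-in for almost every regular pattern of large fixed degree.

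The results concern exact representation. An approximate version would need a lower bound on the interaction strengths, since weak interactions make the variables nearly independent.

Two questions remain open. The constant $d_0$ given by our proof is very large, and we do not know whether Theorem 4.4 holds for every $d\ge3$. For discrete variables, two states force exponential tables, while $2^d$ states allow a network of linear size (Example 2.2). It would be interesting to find the number of states at which this changes.
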